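\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathsf{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{Tracking Error and Dynamic Regret of Online Optimization\\
without Mutually Independent Noise: A Sharp Minimax Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well a first-order method can track a moving minimizer when its gradient errors are $k$-wise independent, for a fixed $k\ge2$, instead of mutually independent. The costs are $m$-strongly convex with condition number $\kappa$ and may react to the past. The minimizer moves by at most $\sigma$ per step, and the noise variance is at most $c^2$. For slow drift and independent noise, online gradient descent (OGD) achieves a root-mean-square error of about $(2\sigma c^2/m^2)^{1/3}$. We prove that under $k$-wise independence the dimension-free minimax error is given by the same formula with $c$ replaced by $(1+o(1))\,c\ln(\kappa)/\pi$ as $\kappa\to\infty$. The lower bound covers all randomized methods. The upper bound needs only uncorrelated noise, and it is attained by coupling OGD to $O(\ln\kappa)$ moving averages of its iterates. We also compute the exact worst-case error of OGD itself, for which $c$ is inflated by a factor of order $\kappa^{1/4}$. Finally, we determine the minimax tracking error and dynamic regret up to absolute constants at every drift speed.
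\end{abstract}

\section{Introduction}

Robust control offers a systematic way to study optimization algorithms: one describes the gradient and the disturbances by quadratic constraints, and combines these constraints into a performance certificate \cite{MR,LRP}. Syed, Dall'Anese, and Hu \cite{SDH} carried this out for time-varying costs. They obtained one semidefinite program (SDP) per time step and solved these programs analytically for several inexact oracles.

Two of their results concern the online gradient descent (OGD) iteration
\begin{equation}\label{eq:ogd}
x_{t+1}=x_t-\alpha y_t,\qquad y_t=\nabla f_t(x_t)+v_t .
\end{equation}
Let $f_t$ be $L$-smooth and $m$-strongly convex, let its minimizer move by at most $\sigma$ per step, and put $\mu=\max\{1-\alpha m,\alpha L-1\}$. Theorems 3.2 and 4.2 of \cite{SDH} bound the squared tracking error by the recursions
\begin{equation}\label{eq:source}
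U_{t+1}=(\mu\sqrt{U_t}+\sigma+\alpha c)^2
\qquad\text{and}\qquad
U_{t+1}=(\mu\sqrt{U_t}+\sigma)^2+\alpha^2c^2 .
\end{equation}
The first allows any errors with $\norm{v_t}\le c$. The second holds in mean square for zero-mean IID errors with $\E\norm{v_t}^2\le c^2$. The two SDPs differ only in three equality constraints, which say that $v_t$ is uncorrelated with the current tracking error, gradient, and drift.

These equalities describe how the noise interacts with the feedback loop. The corresponding constraint on the noise alone is whiteness: $\E\ip{v_s}{v_t}=0$ for $s\ne t$. For OGD on a deterministic sequence of quadratics, zero-mean white noise gives the same bound as IID noise when $\E v_sv_t^T=0$ for $s\neq t$. This suggests the following question. \emph{How much of the gain in \eqref{eq:source} survives if the noise is only white, or only $k$-wise independent, and which algorithm should then be used?}

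To state the answer, let $\kappa=L/m$ and define
\begin{equation}\label{eq:Rad}
\Rad(\gamma):=\left(\frac{2\sigma\,(\gamma c)^2}{m^2}\right)^{1/3}.
\end{equation}
For slow drift and a tuned stepsize, the IID bound in \eqref{eq:source} gives a root-mean-square error of about $\Rad(1)$. Thus $\gamma$ measures the effective inflation of the noise. We make three contributions.
\begin{enumerate}
\item We find the minimax tracking error under $k$-wise independent noise, for every fixed $k\ge2$ (Theorem~\ref{th:main}). It is of order $\kappa\sigma+\Rad(\ln\kappa)$ for all $\kappa\ge 2$. For slow drift and $\kappa\to\infty$ it equals
\[
(1+o(1))\;\Rad\!\left(\frac{\ln\kappa}{\pi}\right).
\]
The upper bound comes from an explicit linear method, which we call anchored OGD.
\item We compute the worst-case error of OGD exactly, for every stepsize in $(0,2/L)$ (Theorem~\ref{th:ogd}). It is always at least $\Rad(\kappa^{1/4}/4)$. At $\alpha=2/(L+m)$ it coincides with the steady state of the \emph{first} recursion in \eqref{eq:source}, so $k$-wise independence gives no benefit there.
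\item We show that the minimax dynamic regret per step is of order $m$ times the squared minimax tracking error (Theorem~\ref{th:regret}).
\end{enumerate}

\noindent\emph{Related work.}
For exact gradients, the tracking error of OGD was determined in \cite{MBD}, which also gives a lower bound of order $\sqrt\kappa\,\sigma$ for methods that may query old costs. For conditionally unbiased noise, the order $\Rad(1)$ is well known \cite{CDH}. Recent tracking bounds and statistical lower bounds appear in \cite{SHW,Kho}, and an exact SDP for stochastic gradient descent on a fixed cost appears in \cite{HO}. Dependent noise has been studied under quantitative dependence conditions \cite{GWW,FJL} and as a linear transform of independent noise \cite{Kol}. We know of no earlier minimax result for tracking under white or $k$-wise independent noise.

Our upper bounds use only that the noise has a flat spectrum. This viewpoint comes from Paganini's set descriptions of white noise in robust $H_2$ analysis \cite{Pag}, and Proposition~\ref{prop:main} is a bound of that type. Such descriptions can be conservative for independent noise \cite{ST}. We show that, in our setting, they remain accurate for $k$-wise independent noise.

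The logarithm in our result is related to the one in the Rademacher--Menshov inequality, which is already needed for pairwise independent random walks \cite{Nar}. The constant $1/\pi$ also occurs in the norm of triangular truncation \cite{ACN}, and the use of Hilbert's matrix to produce such logarithms is classical \cite{KP}. Anchored OGD resembles elastic averaging \cite{ZCL}, with geometrically spaced coupling strengths as in recursive regularization \cite{AZ}. Our lower bound hides directions by a random rotation, as in \cite{WS}.

\subsection{Notation}
We assume $\kappa\ge2$ and $\sigma,c>0$, and set
\[
\bar m=\frac{L+m}{2},\qquad r=\frac{L-m}{2},\qquad m_0=\frac{Lm}{L+m}.
\]
Thus $\bar m^2-r^2=Lm=2\bar m m_0$. The class of $L$-smooth, $m$-strongly convex functions is $\mathcal F(m,L)$. If $f\in\mathcal F(m,L)$ has minimizer $x^*$, then $\xi=x-x^*$ and $g=\nabla f(x)$ satisfy the sector inequality \cite{LRP}
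\begin{equation}\label{eq:sector}
\norm{g-\bar m\xi}\le r\norm{\xi},
\qquad\text{or equivalently}\qquad
\ip{g}{\xi}-\frac{\norm g^2}{L+m}\ge m_0\norm\xi^2 .
\end{equation}
We write $A\asymp B$ if $A/B$ lies between two positive absolute constants. We use $z=e^{i\omega}$ and $\oint h=\frac1{2\pi}\int_{-\pi}^{\pi}h\,d\omega$. The transform of a sequence is $\hat X=\sum_tX_tz^{-t}$, and $\{\delta_i\}$ is the standard basis of $\ell^2(\Z)$.

\subsection{Problem setting}
Fix a horizon $T$ and a dimension $p$. A \emph{method} starts at $x_0=0$ and observes $y_t=\nabla f_t(x_t)+v_t$ at time $t$. It computes $x_{t+1}$ by any measurable rule from $y_0,\dots,y_t$ and its own independent randomness. It may know $m,L,\sigma,c,T$, and $p$.

An \emph{environment} specifies the law of $v_0,\dots,v_{T-1}$ and a rule for selecting the costs. It starts from $x_0^*=0$. At time $t$, knowing $x_0,\dots,x_t$ and $v_0,\dots,v_{t-1}$, it selects $f_t\in\mathcal F(m,L)$ with minimizer $x_t^*$, and a point $x_{t+1}^*$ with $\norm{x_{t+1}^*-x_t^*}\le\sigma$. We write
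\[
\xi_t=x_t-x_t^*,\qquad g_t=\nabla f_t(x_t),\qquad e_t=x_t^*-x_{t+1}^* .
\]
The environment is \emph{$k$-wise independent} if $\E v_t=0$, $\E\norm{v_t}^2\le c^2$, and any $k$ of the $v_t$ are independent. For a method $\mathcal A$ and $k\ge2$, define
\begin{equation}\label{eq:risk}
R_k(\mathcal A)^2:=\limsup_{T\to\infty}\ \sup\ \frac1T\sum_{t=0}^{T-1}\E\norm{\xi_t}^2,
\qquad R_k^\star:=\inf_{\mathcal A}R_k(\mathcal A).
\end{equation}
The supremum is over all dimensions and all $k$-wise independent environments.

The noise is \emph{white} if $\E\norm{v_t}^2\le c^2$ and $\E\ip{v_s}{v_t}=0$ for $s\ne t$. This holds in every $k$-wise independent environment. Our tracking upper bounds use only whiteness, the drift bound, and \eqref{eq:sector}.

\begin{remark}[The independent case]\label{rem:iid}
Costs that react to the past do not affect the bound of \cite{SDH}. If the $v_t$ are mutually independent, then $v_t$ is independent of $(\xi_t,g_t,e_t)$, so the proof of the second recursion in \eqref{eq:source} applies. Suppose $\Rad(1)\ge(\kappa+1)\sigma$ and take $\alpha=2\sigma/(m\Rad(1))\le 2/(L+m)$. Then $\alpha^2c^2=2\sigma\Rad(1)$ and $\mu(\Rad(1)+\sigma)+\sigma\le\Rad(1)$. Induction gives $\E\norm{\xi_t}^2\le(\Rad(1)+\sigma)^2$ for all $t$.
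\end{remark}

\section{Preliminaries: White noise as a frequency-domain constraint}\label{sec:prelim}

Consider a linear method with finitely many state vectors whose iterates satisfy
\begin{equation}\label{eq:linear}
\sum_{j=0}^tM_j\,(x_{t+1-j}-x_{t-j})=-y_t
\end{equation}
for a summable real sequence $(M_j)$. Set
\[
M=\sum_{j\ge0}M_jz^{-j},\qquad K=(z-1)M,\qquad q(\omega)=\re K+\frac{|K|^2}{L+m}.
\]
For OGD, $M=1/\alpha$. We call the method \emph{stable} if, without noise, its iterates on the cost $\frac{\bar m}2\norm{x-x^*}^2$ converge geometrically to $x^*$ from every state.

Given a run of a stable method, extend it to $t\ge T$ by taking $v_t=0$ and $f_t=\frac{\bar m}2\norm{\cdot-x_T^*}^2$. Put $n_t=\bar m\xi_t-g_t$. The sequences $\xi,n,e,v$ are then summable in $L^2$. Since $x_{t+1}-x_t=\xi_{t+1}-\xi_t-e_t$ and $\xi_0=0$, equation \eqref{eq:linear} becomes
\begin{equation}\label{eq:loop}
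(K+\bar m)\hat\xi=\hat n+M\hat e-\hat v .
\end{equation}
If the noise is white, the inputs on the right satisfy
\begin{equation}\label{eq:inputs}
\norm{n_t}\le r\norm{\xi_t},\qquad
\sum_t\E\norm{e_t}^2\le T\sigma^2,\qquad
\E\norm{\hat v(\omega)}^2\le Tc^2\quad\text{for every }\omega .
\end{equation}

\begin{proposition}\label{prop:main}
Consider a stable method \eqref{eq:linear} with $q\ge0$, driven by white noise. Let $\tau_1,\tau_2,\tau_3>0$ have sum $m_0$, and set
\[
U=\frac1{4\tau_1}\left(\frac{\sigma^2\max_\omega|M|^2}{\tau_2}+c^2\oint\frac1{\tau_3+q}\right).
\]
Then, for every $T$,
\begin{equation}\label{eq:two}
\sum_{t<T}\E\norm{\xi_t}^2\le TU,\qquad
\sum_{t<T}\E\left[\ip{g_t}{\xi_t}-\frac{\norm{g_t}^2}{L+m}\right]\le m_0TU .
\end{equation}
\end{proposition}

\begin{proof}
Let $X$ and $S$ be the two sums in \eqref{eq:two}, extended over all $t\ge0$. By \eqref{eq:sector}, their terms are nonnegative and $S\ge m_0X$. Put $\lambda=r^2+2\bar m\tau_1\le\bar m^2$. Then
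\[
|K+\bar m|^2=\lambda+2\bar m\tau_2+2\bar m(\tau_3+q).
\]
Applying the Cauchy--Schwarz inequality to \eqref{eq:loop} with these three weights gives
\[
\norm{\hat\xi}^2\le\frac{\norm{\hat n}^2}{\lambda}+\frac{|M|^2\norm{\hat e}^2}{2\bar m\tau_2}+\frac{\norm{\hat v}^2}{2\bar m(\tau_3+q)} .
\]
Take expectations and integrate. Parseval's identity and \eqref{eq:inputs} yield
\[
\lambda X-\sum_t\E\norm{n_t}^2\le\frac{2\lambda\tau_1TU}{\bar m}\le2\bar m\tau_1TU .
\]
Since $\sum_t\E\norm{n_t}^2=\bar m^2X-2\bar mS$, this reads $S-(m_0-\tau_1)X\le\tau_1TU$. Using $S\ge m_0X$, we get $X\le TU$, and then $S\le m_0TU$.
\end{proof}

The lower bounds use two elementary facts. The first realizes any gradient allowed by \eqref{eq:sector}.

\begin{lemma}\label{lem:quad}
If $(\xi,g)$ satisfies \eqref{eq:sector}, then for every $x^*$ there is a quadratic $f\in\mathcal F(m,L)$ with minimizer $x^*$ and $\nabla f(x^*+\xi)=g$.
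\end{lemma}

\begin{proof}
Let $d=g-\bar m\xi$. If $d=0$, use the Hessian $\bar mI$. Otherwise $\xi\ne0$, and a symmetric orthogonal matrix $H$ maps $\xi/\norm\xi$ to $d/\norm d$. Use the Hessian $\bar mI+(\norm d/\norm\xi)H$.
\end{proof}

We say that an environment \emph{offers} $g$ at time $t$ if it selects this quadratic when $(\xi_t,g)$ satisfies \eqref{eq:sector}, and selects $\frac{\bar m}2\norm{\cdot-x_t^*}^2$ otherwise.

The second fact is that $k$-wise independent noise can reproduce the geometry of any deterministic orthogonal sequence. It uses the standard polynomial construction \cite{Jof}.

\begin{lemma}\label{lem:noise}
Let $T\ge k\ge2$, and let $\tilde v_0,\dots,\tilde v_{T-1}$ be orthogonal vectors of norm $c$ in a finite-dimensional Euclidean space $\mathcal V$. Let $p\ge\dim\mathcal V$ be a power of two. There are identically distributed, zero-mean, $k$-wise independent vectors $v_t\in\R^p$ of norm $c$, and a linear isometry $J:\mathcal V\to\R^p$ determined by $v_0,\dots,v_{k-1}$, such that
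\[
G:=\{v_t=J\tilde v_t\text{ for all }t<T\}
\]
has probability at least $1-T^2/p$.
\end{lemma}

\begin{proof}
Label the $2p$ signed coordinate vectors of length $c$ by the elements of the field $\mathbb F_{2p}$. Let $v_0,\dots,v_{T-1}$ be the values, at $T$ distinct points, of a uniformly random polynomial of degree less than $k$. By interpolation, any $k$ values are independent and uniform, and the first $k$ determine all the others. Two given values are orthogonal with probability $1-1/p$. When all are orthogonal, extend $\tilde v_t\mapsto v_t$ to an isometry $J$. Otherwise take any isometry.
\end{proof}

\section{The exact tracking error of stochastic OGD}

We first examine \eqref{eq:ogd}. Fix $0<\alpha<2/L$, and put $a=1-\alpha\bar m$ and $b=\alpha r$, so that $|a|+b=\mu<1$. With $D=|z-a|^2$, define for $0\le\lambda<(1-|a|)^2$
\begin{equation}\label{eq:Phi}
\Phi(\lambda):=\alpha^2c^2\oint\frac{\lambda}{D-\lambda}
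=\frac{\alpha^2c^2\lambda}{\sqrt{((1-a)^2-\lambda)((1+a)^2-\lambda)}} .
\end{equation}

\begin{theorem}\label{th:ogd}
For every $k\ge2$,
\begin{equation}\label{eq:exact}
R_k(\mathrm{OGD})=\min_{b^2<\lambda<(1-|a|)^2}
\frac{b\sigma+\sqrt{\lambda\sigma^2+(\lambda-b^2)\Phi(\lambda)}}{\lambda-b^2}.
\end{equation}
\end{theorem}

\begin{proof}
For a given $\lambda$, the fraction in \eqref{eq:exact} is the positive root $R$ of
\begin{equation}\label{eq:root}
\lambda R^2=(bR+\sigma)^2+\Phi(\lambda).
\end{equation}

\emph{Upper bound.} OGD is stable because $|a|<1$. With $u_t=\alpha n_t+e_t$, equation \eqref{eq:loop} reads $(z-a)\hat\xi=\hat u-\alpha\hat v$. Cauchy--Schwarz with weights $\lambda$ and $D-\lambda$ gives
\[
\lambda\norm{\hat\xi}^2\le\norm{\hat u}^2+\frac{\lambda\alpha^2}{D-\lambda}\norm{\hat v}^2 .
\]
Write $\sum_{t\ge0}\E\norm{\xi_t}^2=TY^2$. By \eqref{eq:inputs} and Minkowski's inequality, $\sum_t\E\norm{u_t}^2\le T(bY+\sigma)^2$. Hence $\lambda Y^2\le(bY+\sigma)^2+\Phi(\lambda)$, so $Y$ is at most the positive root of \eqref{eq:root}.

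\emph{A stationary extremal run.} The continuous function $\sqrt{\lambda\Phi'-\Phi}-b\sqrt{\Phi'}-\sigma$ is negative at $0$. It tends to $+\infty$ as $\lambda\uparrow(1-|a|)^2$, because $\Phi'\to\infty$, $\Phi/\Phi'\to0$, and $b<1-|a|$. Fix a zero $\lambda$ and let $R=\sqrt{\Phi'(\lambda)}$. Then \eqref{eq:root} holds, which forces $\lambda>b^2$. It remains to prove $R_k(\mathrm{OGD})\ge R$.

Take $\tilde v_t=c\delta_t$ for $t\in\Z$. Apply to the sequence $-\alpha\tilde v$ the two-sided real filters
\[
\frac{\lambda}{D-\lambda},\qquad \frac1{z-a},\qquad \frac{D}{(D-\lambda)(z-a)},
\]
and call the outputs $\tilde u_t$, $\xi_t^0$, and $\xi_t^1$. Their norms are independent of $t$. By Parseval's identity,
\[
\norm{\xi^1_t}^2=\Phi'(\lambda)=R^2,\qquad
\norm{\tilde u_t}^2=\lambda\Phi'(\lambda)-\Phi(\lambda)=(bR+\sigma)^2,\qquad
\ip{\xi_t^0}{\xi_t^1}>0 .
\]
For $\theta\in[0,1]$, the sequence $\xi_t^\theta=(1-\theta)\xi_t^0+\theta\xi_t^1$ solves $\xi^\theta_{t+1}=a\xi^\theta_t+\theta\tilde u_t-\alpha\tilde v_t$.

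\emph{Starting from zero.} Fix $\bar\theta\in(0,1)$. We have $\norm{\xi_t^\theta}^2\ge\theta^2R^2+(1-\theta)^2\norm{\xi_t^0}^2$, so there is $\eta>0$ with $\norm{\xi_t^\theta}\ge\theta R+\eta$ for all $\theta\le\bar\theta$. For a sequence $\theta_t\in[0,\bar\theta]$, define
\[
\tilde\xi_0=0,\qquad \tilde\xi_{t+1}=a\tilde\xi_t+\theta_t\tilde u_t-\alpha\tilde v_t .
\]
The difference $d_t=\tilde\xi_t-\xi_t^{\theta_t}$ obeys
\[
d_{t+1}=ad_t-(\theta_{t+1}-\theta_t)(\xi_{t+1}^1-\xi_{t+1}^0).
\]
Keep $\theta_t=0$ until $t\ge k$ and $\norm{d_t}\le\eta$. Then raise $\theta_t$ to $\bar\theta$ in finitely many increments, each at most $(1-|a|)\eta/\norm{\xi^1_0-\xi_0^0}$, and keep it there. This preserves $\norm{d_t}\le\eta$. Consequently $\norm{\tilde\xi_t}\ge\theta_tR$ for all $t$, and
\[
\norm{\theta_t\tilde u_t}\le b\norm{\tilde\xi_t}+\sigma .
\]
We can therefore write $\theta_t\tilde u_t=\alpha\tilde n_t+\tilde e_t$ with $\norm{\tilde n_t}\le r\norm{\tilde\xi_t}$ and $\norm{\tilde e_t}\le\sigma$, where both vectors vanish for $t<k$.

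Apply Lemma~\ref{lem:noise} to the span of $\tilde v_t,\tilde n_t,\tilde e_t$ for $0\le t<T$. Let the environment use $e_t=J\tilde e_t$ and offer $\bar m\xi_t-J\tilde n_t$. This is admissible because $J$ is needed only at times $t\ge k$. On $G$, induction gives $\xi_t=J\tilde\xi_t$. Letting $p\to\infty$ and then $T\to\infty$ shows $R_k(\mathrm{OGD})\ge\bar\theta R$. Finally let $\bar\theta\uparrow1$.
\end{proof}

\begin{remark}[Comparison with arbitrary bounded errors]
At $\alpha=2/(L+m)$ we have $a=0$, $b=\mu$, and $\Phi=\alpha^2c^2\lambda/(1-\lambda)$. Thus $\sqrt{\lambda\Phi'-\Phi}=\sqrt{\Phi'}-\alpha c$, and the proof gives
\[
R_k(\mathrm{OGD})=\frac{\sigma+\alpha c}{1-\mu}.
\]
This is exactly the steady-state bound of \cite[Theorem 3.2]{SDH} for arbitrary errors of norm at most $c$.
\end{remark}

\begin{remark}[The best stepsize]\label{rem:ogd}
Let $R=R_k(\mathrm{OGD})$. The minimizing $\lambda$ satisfies $\alpha^2r^2<\lambda<\alpha^2\bar m^2$. Hence
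\[
R\ge\frac{\sigma}{\sqrt\lambda-b}\ge\frac{\sigma}{\alpha m},
\qquad
R^2\ge\frac{\Phi(\lambda)}{\lambda-b^2}
\ge\frac{\bar m^2}{Lm}\cdot\frac{\alpha c^2}{2\sqrt{Lm}}
\ge\frac{\sqrt\kappa\,\alpha c^2}{8m}.
\]
Multiplying gives $R\ge\Rad(\kappa^{1/4}/4)$ for every $\alpha\in(0,2/L)$. Conversely, let $\alpha\le1/L$ and choose $\lambda=(1-a)b$. Then $(1+a)^2-\lambda\ge1$, and \eqref{eq:exact} gives $R\le3\sigma/(\alpha m)+\kappa^{1/4}c\sqrt{\alpha/m}$. So tuned OGD has error of order $\Rad(\kappa^{1/4})$ for slow drift.
\end{remark}

\section{Tracking error bounds for anchored OGD}

For OGD, $q(\omega)$ is proportional to $|z-1|^2$. With a small stepsize it reaches the level $m$ only at frequencies of order $\alpha\sqrt{mL}$. Noise below this frequency is barely damped, which explains the factor $\sqrt\kappa$ in Remark~\ref{rem:ogd}. We now make $q$ grow linearly on the whole band $[\alpha m,\alpha L]$, while keeping $\max|M|$ close to $1/\alpha$.

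Fix $\epsilon\in(0,1/2]$ and $0<\alpha\le\epsilon/(8L)$. Put
\[
\Lambda=\ln\kappa,\qquad \ell=\lceil\Lambda/\epsilon\rceil,\qquad
\beta_j=\alpha m\,\kappa^{j/\ell}\quad(j=1,\dots,\ell).
\]
\emph{Anchored OGD} stores $\ell$ moving averages $\zeta^{(j)}_t$ of its iterates, initialized at $x_0$, and updates
\begin{equation}\label{eq:anchor}
\begin{aligned}
x_{t+1}&=x_t-\frac1\epsilon\Big(\alpha y_t+\frac1\ell\sum_{j=1}^\ell\beta_j\,(x_t-\zeta_t^{(j)})\Big),\\
\zeta_{t+1}^{(j)}&=\zeta_t^{(j)}+\beta_j\,(x_t-\zeta_t^{(j)}).
\end{aligned}
\end{equation}
The increments of $\zeta^{(j)}$ are those of $x$ filtered by $F_j=\beta_j/(z-1+\beta_j)$. Hence \eqref{eq:anchor} has the form \eqref{eq:linear} with
\[
M=\frac1\alpha\Big(\epsilon+\frac1\ell\sum_{j=1}^\ell F_j\Big).
\]

\begin{lemma}\label{lem:anchor}
The method \eqref{eq:anchor} is stable, and it satisfies $|M|\le(1+\epsilon)/\alpha$, $q\ge0$, and
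\[
\oint\frac1{\epsilon m_0+q}\le2\alpha\Gamma^2,
\qquad\text{where}\quad
\Gamma:=\frac{e^{\epsilon}}{\pi}\Big(\Lambda+\frac5\epsilon\Big).
\]
\end{lemma}

\begin{proof}
Put $\Omega=\alpha L$, so that $\beta_j\le\Omega\le\epsilon/8$. Give the state space the squared norm $\epsilon\norm x^2+\frac1\ell\sum_j\norm{\zeta^{(j)}}^2$. On the cost $\frac{\bar m}2\norm x^2$, the iteration is a unit gradient step in this norm on one half of the quadratic form
\[
\alpha\bar m\norm x^2+\frac1\ell\sum_j\beta_j\norm{x-\zeta^{(j)}}^2 .
\]
This form is positive definite and at most $3\Omega\norm x^2+\frac{2\Omega}\ell\sum_j\norm{\zeta^{(j)}}^2$, hence at most the squared norm. The iteration matrix therefore has its eigenvalues in $[0,1)$, which proves stability. The bound on $M$ follows from $|F_j|\le1$.

By symmetry, take $\omega\in[0,\pi]$. Let $\nu=|z-1|=2\sin(\omega/2)$, so that $2\omega/\pi\le\nu\le\omega$. We have $\re(z-1)=-\nu^2/2$ and $|z-1+\beta_j|^2=\beta_j^2+(1-\beta_j)\nu^2$. Therefore
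\begin{align*}
\re F_j&=\frac{\beta_j(\beta_j-\nu^2/2)}{\beta_j^2+(1-\beta_j)\nu^2}\ge-\Omega,\\
\re\big((z-1)F_j\big)&=\frac{(1-\beta_j/2)\beta_j\nu^2}{\beta_j^2+(1-\beta_j)\nu^2}
\ge\Big(1-\frac{\epsilon}{16}\Big)\frac{\beta_j\nu^2}{\beta_j^2+\nu^2}.
\end{align*}
The first line gives $|\alpha K|\ge7\epsilon\nu/8$, and so $\alpha|K|^2/(L+m)\ge49\epsilon^2\nu^2/(128\Omega)$. The only negative term in $\alpha\re K$ is $-\epsilon\nu^2/2\ge-\epsilon^2\nu^2/(16\Omega)$. Thus
\begin{equation}\label{eq:q}
\alpha q\ge\Big(1-\frac\epsilon{16}\Big)\frac1\ell\sum_j\frac{\beta_j\nu^2}{\beta_j^2+\nu^2}+\frac{\epsilon^2\nu^2}{4\Omega}\ge0 .
\end{equation}

We split $\frac1\pi\int_0^\pi(\epsilon m_0+q)^{-1}d\omega$ into three bands. The band $\nu\le\alpha m$ contributes at most $\alpha m/(2\epsilon m_0)\le3\alpha/(4\epsilon)$. By the last term of \eqref{eq:q}, the band $\nu\ge\Omega$ contributes at most
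\[
\frac1\pi\int_\Omega^\infty\frac{\pi^2\alpha\Omega}{\epsilon^2\omega^2}\,d\omega=\frac{\pi\alpha}{\epsilon^2}.
\]
Together these are at most $4\alpha/\epsilon^2$.

In the middle band, write $\nu=\alpha me^u$ with $0\le u\le\Lambda$. Let $\varphi(s)=1/(e^s+e^{-s})$ and $h=\Lambda/\ell\le\epsilon$. Since $|(\ln\varphi)'|\le1$,
\[
\frac1\ell\sum_j\frac{\beta_j\nu^2}{\beta_j^2+\nu^2}
=\frac\nu\Lambda\sum_{j=1}^\ell h\,\varphi(jh-u)
\ge\frac{\nu e^{-\epsilon}}\Lambda A(u),
\qquad A(u):=\int_{-u}^{\Lambda-u}\varphi(s)\,ds .
\]
The function $\varphi$ is even, decreases on $[0,\infty)$, and has total integral $\pi/2$. Hence
\[
\frac\pi2-A(u)\le e^{-u}+e^{u-\Lambda},\qquad
A(u)\ge\int_0^{\ln2}\varphi=\arctan2-\frac\pi4>\frac1\pi .
\]
It follows that $1/A(u)\le2/\pi+2(e^{-u}+e^{u-\Lambda})$. Also, $d\omega\le(1-\epsilon/16)^{-1}\nu\,du$ in this band, and $(1-\epsilon/16)^{-2}\le e^\epsilon$. So the middle band contributes at most
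\[
\frac{\alpha\Lambda e^{2\epsilon}}\pi\int_0^\Lambda\frac{du}{A(u)}
\le\frac{2\alpha e^{2\epsilon}}{\pi^2}(\Lambda^2+2\pi\Lambda).
\]
The claim follows from $\Lambda^2+2\pi\Lambda+2\pi^2/\epsilon^2\le(\Lambda+5/\epsilon)^2$.
\end{proof}

\begin{theorem}\label{th:anchor}
Let $m_\epsilon=(1-\epsilon)m_0$. Under white noise, anchored OGD satisfies, for every $T$,
\begin{equation}\label{eq:upper}
\frac1T\sum_{t<T}\E\norm{\xi_t}^2\le
\frac{4(1+\epsilon)^2\sigma^2}{3m_\epsilon^2\alpha^2}+\frac{2\alpha\Gamma^2c^2}{3m_\epsilon}.
\end{equation}
If $\alpha=2\sigma/(m\Rad(\Gamma))$ is at most $\epsilon/(8L)$, then with this stepsize the root-mean-square error is at most
\begin{equation}\label{eq:tuned}
\frac{1+\epsilon}{1-\epsilon}\Big(1+\frac1\kappa\Big)\Rad(\Gamma).
\end{equation}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:main} with $(\tau_1,\tau_2,\tau_3)=(3m_\epsilon/4,\,m_\epsilon/4,\,\epsilon m_0)$ and use Lemma~\ref{lem:anchor}. This gives \eqref{eq:upper}. At the stated stepsize,
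\[
\frac{4\sigma^2}{m^2\alpha^2}=\frac{\alpha\Gamma^2c^2}m=\Rad(\Gamma)^2 .
\]
The right side of \eqref{eq:upper} is then at most $((1+\epsilon)m/m_\epsilon)^2\,\Rad(\Gamma)^2$, which proves \eqref{eq:tuned}.
\end{proof}

\section{Lower bounds for arbitrary online methods}

We now show that neither the logarithm nor its coefficient can be improved. The environment will keep part of the minimizer orthogonal to everything the method has seen. It arranges for the noise to cancel the hidden component of the gradient, and it uses the drift to replenish the hidden part.

We use two classical results on Hankel matrices.
\begin{itemize}
\item \emph{Nehari's theorem} \cite{Neh}: if the real matrix $[\phi_{i+j}]_{i,j\ge0}$ has operator norm at most $1$, then $(\phi_i)_{i\ge0}$ extends to a real sequence $(\phi_i)_{i\in\Z}$ whose convolution operator on $\ell^2(\Z)$ has norm at most $1$.
\item \emph{Hilbert's inequality} \cite{HLP}: the matrix $[1/(i+j+1)]_{i,j\ge0}$ has operator norm $\pi$.
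\end{itemize}

\begin{lemma}\label{lem:lower}
Let $R>\sigma$ and $\rho=1-\sigma/R$. Suppose that the real Hankel matrix $[\phi_{i+j}]_{i,j\ge0}$ has norm at most $1$, and that
\begin{equation}\label{eq:Delta}
\Delta^2:=\sum_{i\ge0}\Big(\bar mR\sqrt{1-\rho^2}\,\rho^{i+1}-c\phi_i\Big)^2<r^2R^2 .
\end{equation}
Then $R_k^\star\ge R$ for every $k\ge2$.
\end{lemma}

\begin{proof}
Fix a method and $T\ge k$.

\emph{A deterministic configuration.} Work in $\ell^2(\Z)\oplus\R^T$. Let $\Pi_t$ be the orthogonal projection onto the closed span of $\{\delta_i:i\ge t\}$. The unit vectors
\[
w_t=\sqrt{1-\rho^2}\sum_{i\ge0}\rho^i\delta_{t+i}
\]
satisfy $\Pi_{t+1}w_t=\rho w_{t+1}$. For $t\le k$, put $\tilde x_t^*=0$ and $\theta_t=0$. For $t>k$, put
\[
\tilde x_t^*=\sigma\sum_{j=k+1}^tw_j,\qquad \theta_t=1-\rho^{t-k}.
\]
This path moves by at most $\sigma$ per step, and
\begin{equation}\label{eq:hidden}
\Pi_t\tilde x_t^*=\theta_tRw_t,\qquad \Pi_{t+1}\tilde x_t^*=\theta_tR\rho\,w_{t+1}.
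\end{equation}

Extend $\phi$ by Nehari's theorem. The vectors $c\theta_t\sum_{i\in\Z}\phi_i\delta_{t+1+i}$, for $0\le t<T$, have a Gram matrix $Q\preceq c^2I$. Append to the $t$-th vector the $t$-th column of $(c^2I-Q)^{1/2}$, as its component in $\R^T$. The resulting vectors $\tilde v_t$ are orthogonal and have norm $c$. Define
\[
d_t=\Pi_{t+1}(\bar m\tilde x_t^*-\tilde v_t),\qquad
o_t=(I-\Pi_{t+1})(\bar m\tilde x_t^*-\tilde v_t).
\]
By \eqref{eq:Delta} and \eqref{eq:hidden},
\begin{equation}\label{eq:facts}
\norm{d_t}=\theta_t\Delta,\qquad
\ip{\tilde x_t^*}{w_t}=\theta_tR,\qquad
o_s\perp w_t\quad\text{for }s<t .
\end{equation}
Let $\mathcal V$ be the span of $w_0,\dots,w_T$ and all the $\tilde v_t,d_t$. It contains $\tilde x_0^*,\dots,\tilde x_T^*$ and all the $o_t$, and it has dimension at most $3T+1$.

\emph{The environment.} Take the noise and the isometry $J$ from Lemma~\ref{lem:noise}. Rotate the noise by an orthogonal matrix $O$, and put $V=OJ$. The environment uses the minimizers $x_t^*=V\tilde x_t^*$ and offers $\bar m\xi_t+Vd_t$. For each fixed $O$ this is a $k$-wise independent environment, because its choices before time $k$ do not involve $J$. On the event $G$, whenever $\norm{d_t}\le r\norm{\xi_t}$, the method observes
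\begin{equation}\label{eq:obs}
y_t=\bar m(x_t-V\tilde x_t^*)+Vd_t+V\tilde v_t=\bar mx_t-Vo_t .
\end{equation}

\emph{The hidden direction.} Draw $O$ from the Haar distribution, independently of everything else. Then $V$ is a uniformly random isometry. Consider an auxiliary run in which the method always receives $\bar mx_t-Vo_t$.

Fix $t$. Condition on the randomness of the method and on the restriction of $V$ to $\mathcal V\cap w_t^\perp$. By \eqref{eq:facts}, this determines $x_t$, and
\[
\xi_t=\chi-\theta_tR\,Vw_t
\]
for a fixed vector $\chi$. Meanwhile $Vw_t$ is uniform on the unit sphere of a subspace of dimension at least $p-3T$. Its squared projection onto the span of $\chi$ thus has mean at most $1/(p-3T)$.

Fix $\beta\in(\Delta/(rR),1)$. By Markov's inequality and a union bound, the auxiliary run satisfies
\begin{equation}\label{eq:far}
\norm{\xi_t}\ge\beta\theta_tR\quad\text{for all }t<T
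\end{equation}
except with probability at most $T/((1-\beta^2)(p-3T))$. When \eqref{eq:far} holds, $\norm{d_t}=\theta_t\Delta\le r\norm{\xi_t}$ for all $t<T$. If $G$ also holds, induction using \eqref{eq:obs} shows that the actual and auxiliary runs coincide.

Hence the actual run satisfies \eqref{eq:far} with probability tending to $1$ as $p\to\infty$. Some fixed $O$ gives an expected error at least as large as the average over $O$. The supremum in \eqref{eq:risk} is therefore at least $\beta^2R^2\,T^{-1}\sum_{t<T}\theta_t^2$. Let $T\to\infty$ and $\beta\uparrow1$.
\end{proof}

Three choices of $\phi$ give the bounds we need.

\begin{theorem}\label{th:lower}
For every $k\ge2$,
\[
R_k^\star\ge\max\Big\{\frac{\kappa+1}2\,\sigma,\ \Rad(1)\Big\}.
\]
Moreover, if $\kappa\ge e^4$ and $\Rad((\ln\kappa-3)/\pi)\ge\kappa\sigma$, then
\[
R_k^\star\ge\Rad\Big(\frac{\ln\kappa-3}\pi\Big).
\]
\end{theorem}

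\begin{proof}
For $\phi=0$ we have $\Delta=\bar m\rho R$. So \eqref{eq:Delta} holds whenever $\sigma<R<(\kappa+1)\sigma/2$, which proves the first bound.

Next let $R=\Rad(1)$. By the first bound we may assume $R>\sigma$. Choose $c\phi_i=mR\sqrt{1-\rho^2}\rho^{i+1}$, so that $\Delta=r\rho R<rR$. The Hankel matrix has rank one. Since $m^2R^2=2(1-\rho)c^2$, its squared norm is
\[
\frac{m^2R^2\rho^2}{c^2(1-\rho^2)}=\frac{2\rho^2}{1+\rho}\le1 .
\]

For the last claim, put $\gamma=\ln\kappa-3\ge1$, $R=\Rad(\gamma/\pi)$, and $\eta=1-\rho=\sigma/R\le1/\kappa$. Then $R=\gamma c\sqrt{2\eta}/(\pi m)$. Choose
\[
\phi_i=\frac1{\pi(i+1+B)},\qquad B=\frac1{\eta\kappa}.
\]
By entrywise comparison with Hilbert's matrix, the Hankel norm is at most $1$. Also $\sum_{i\ge0}\phi_i^2\le1/(\pi^2B)$. Since $\eta(1+B)\le2/\kappa$,
\[
\pi\sum_{i\ge0}\rho^{i+1}\phi_i
\ge\sum_{i\ge1}\frac{\rho^i}i-\sum_{i\ge1}\Big(\frac1i-\frac1{i+B}\Big)
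\ge\ln\frac1\eta-1-\ln(1+B)\ge\gamma+1 .
\]
Furthermore, $2\bar m\sqrt{1-\rho^2}\ge L(1+\eta)\sqrt{2\eta-\eta^2}\ge L\sqrt{2\eta}$. Expanding \eqref{eq:Delta} and using $\bar m^2\rho^2-r^2\le Lm$, we obtain
\begin{align*}
\Delta^2-r^2R^2
&\le LmR^2+\frac{c^2\eta\kappa}{\pi^2}-\frac{LRc\sqrt{2\eta}}\pi(\gamma+1)\\
&=\frac{c^2\eta\kappa}{\pi^2}\big(2\gamma^2+1-2\gamma(\gamma+1)\big)<0 .
\end{align*}
Lemma~\ref{lem:lower} applies in all three cases.
\end{proof}

Combining the upper and lower bounds gives our main result.

\begin{theorem}\label{th:main}
For all $k\ge2$, $\kappa\ge2$, and $\sigma,c>0$,
\begin{equation}\label{eq:order}
R_k^\star\asymp\kappa\sigma+\Big(\frac{\sigma c^2\ln^2\kappa}{m^2}\Big)^{1/3}.
\end{equation}
As $\kappa\to\infty$, uniformly over $k\ge2$ and $\sigma\le c/(m\kappa^{3/2})$,
\begin{equation}\label{eq:sharp}
R_k^\star=(1+o(1))\Big(\frac{2\sigma c^2\ln^2\kappa}{\pi^2m^2}\Big)^{1/3}.
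\end{equation}
Both statements also hold if $k$-wise independent noise is replaced by white noise.
\end{theorem}

\begin{proof}
For the upper bound in \eqref{eq:order}, use \eqref{eq:upper} with $\epsilon=1/2$ and
\[
\alpha=\min\Big\{\frac1{16L},\ \frac{2\sigma}{m\Rad(\Gamma)}\Big\},
\]
and note that $\Gamma\asymp\ln\kappa$. For the lower bound, use Theorem~\ref{th:lower}. If its last claim does not apply, then $\Rad(\ln\kappa)$ is at most an absolute constant times $\max\{\kappa\sigma,\Rad(1)\}$, and its first claim suffices.

Now let $\sigma\le c/(m\kappa^{3/2})$. Then $\Rad(\gamma)\ge\gamma^{2/3}\kappa\sigma$ for every $\gamma>0$. So the last claim of Theorem~\ref{th:lower} applies for large $\kappa$ and gives the lower bound in \eqref{eq:sharp}. For fixed $\epsilon$, the stepsize $\alpha=2\sigma/(m\Rad(\Gamma))$ satisfies $\alpha L\le2\Gamma^{-2/3}\to0$. It is therefore admissible for large $\kappa$, and \eqref{eq:tuned} gives, uniformly in the other parameters,
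\[
\limsup_{\kappa\to\infty}\frac{R_k^\star}{\Rad(\pi^{-1}\ln\kappa)}\le\frac{1+\epsilon}{1-\epsilon}\,e^{2\epsilon/3}.
\]
Let $\epsilon\downarrow0$. The final assertion holds because the upper bounds use only whiteness.
\end{proof}

In the regime of \eqref{eq:sharp}, Remark~\ref{rem:iid} gives error at most $(1+o(1))\Rad(1)$ for mutually independent noise. The ratio between the minimax errors of the two noise models is thus unbounded in $\kappa$. For any fixed relative accuracy, $O(\ln\kappa)$ anchors suffice to approach the constant in \eqref{eq:sharp}.

\begin{remark}[Costs fixed in advance]
For deterministic methods and zero-mean white noise, the costs need not react to the past. In the proof of Lemma~\ref{lem:lower}, fix an isometry $V$ for which \eqref{eq:far} holds, and record the quadratics that realize the auxiliary run. Use this deterministic sequence of costs with the noise $v_t=\varsigma V\tilde v_t$, where $\varsigma$ is a single fair sign. The noise is white with mean zero, and the auxiliary run occurs when $\varsigma=1$. All bounds of Theorem~\ref{th:lower} persist up to a factor $\sqrt2$.
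\end{remark}

\section{Dynamic regret analysis}

Let $\mathrm{Reg}_k^\star$ be the minimax dynamic regret per step. It is defined like $(R_k^\star)^2$, with $f_t(x_t)-f_t(x_t^*)$ in place of $\norm{\xi_t}^2$. Converting tracking error to regret through smoothness, as in \cite[Section 6]{SDH}, introduces a factor $L$. For anchored OGD, the second inequality of Proposition~\ref{prop:main} reduces this factor to $m$.

\begin{theorem}\label{th:regret}
For all $k\ge2$, $\kappa\ge2$, and $\sigma,c>0$,
\[
\mathrm{Reg}_k^\star\asymp\frac{L^2\sigma^2}m+\Big(\frac{\sigma^2c^4\ln^4\kappa}{m}\Big)^{1/3}.
\]
Anchored OGD attains the upper bound at every horizon and for all white noise.
\end{theorem}

\begin{proof}
Strong convexity gives $\mathrm{Reg}_k^\star\ge\frac m2(R_k^\star)^2$, so the lower bound follows from \eqref{eq:order}.

For the upper bound, regard the costs as members of $\mathcal F(m,2L)$. Run anchored OGD with the parameters used for \eqref{eq:order}, with $2L$ in place of $L$. Since $f_t$ is convex and $L$-smooth,
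\[
f_t(x_t)-f_t(x_t^*)\le\ip{g_t}{\xi_t}-\frac{\norm{g_t}^2}{2L}
\le\ip{g_t}{\xi_t}-\frac{\norm{g_t}^2}{2L+m}.
\]
By the second inequality in \eqref{eq:two}, the average regret is at most $m$ times the right side of \eqref{eq:upper}, evaluated at $(m,2L)$. This has the stated order.
\end{proof}

\section{Conclusion}

Weakening mutual independence to any fixed degree of independence changes both the achievable tracking error and the choice of algorithm. For slow drift, the effective noise level grows by a factor of order $\kappa^{1/4}$ for OGD, and by the factor $(1+o(1))\ln(\kappa)/\pi$ for an optimal method. Our lower bounds use a dimension that grows with the horizon. For $k$-wise independent noise they also use costs that react to the past. We have not determined the minimax error in a fixed dimension, or for $k$-wise independent noise with costs fixed in advance.

\end{document}
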